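\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hm}{\boldsymbol{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{$K$-user Gaussian Interference Channels: Sublinear Outer Bounds for Rational Gains of Bounded Height and Four Growth Regimes for Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives sum-capacity bounds, valid at every power, that grow sublinearly in the number $K$ of users of a constant single-antenna Gaussian interference channel with unit direct gains. If the gains above the diagonal are nonzero fractions with bounded numerators and denominators, the channel has $O(K/\log K)$ degrees of freedom, and this order is attained. If they are reciprocals of bounded integers, for instance if they are all $\pm1$, it has $O(\sqrt K)$. The gains below the diagonal are arbitrary.

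Channels with one fixed complex gain $a$ above the diagonal and one fixed gain $b$ below it are then classified. Their degrees of freedom are bounded, between the orders $\log K$ and $\log^2K$, of order $K/\log K$, or of order $K$, according as $pa+qb=1$ first becomes solvable in the nonnegative integers, the integers, the rationals, or none of these. In particular, the symmetric channel with cross gain $1/2$ has full rank but never more than two degrees of freedom, and two is the limit as $K\to\infty$.
\end{abstract}

\section{Introduction}

How the sum-capacity of an interference network grows with the number of users is well understood at high power for generic gains, but not for gains that take a few fixed values. The network studied here is the constant complex Gaussian $K$-user InterFerence Channel ($K$-IFC)
\[
Y_k=\sum_{j=1}^K h_{k,j}X_j+Z_k,\qquad k\in[1:K],
\]
with unit-variance circularly symmetric white Gaussian noises and a matrix $\Hm=[h_{k,j}]$ known to all nodes. We normalize $h_{k,k}=1$. Transmitter $k$ has an independent message for receiver $k$, and its codeword of length $n$ has expected energy at most $nP$. The sum-capacity $C_\Sigma(\Hm,P)$ is the supremum of the sum-rates achievable with vanishing error probability. The number of Degrees of Freedom (DoF) is
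\[
D(\Hm)=\limsup_{P\to\infty}\frac{C_\Sigma(\Hm,P)}{\log P}.
\]
Logarithms are natural unless a base is shown, and $\NN=\{0,1,2,\ldots\}$. Time division gives $D(\Hm)\ge1$, and silencing users shows that $D$ cannot increase on passing to a principal submatrix.

{\em This paper asks for which gains the DoF keep growing with $K$, and at what rate.}

\subsection{Past Work}

Tuninetti~\cite{tuninetti} extended a two-user bound of Kramer~\cite{kramer} to any number of users. The users are placed in a chain, and each receiver is given the inputs and outputs of its predecessors. The resulting bound depends only on the upper triangular part of $\Hm$. It gives the sum-capacity of certain Z-like (upper triangular) channels and of the degraded (rank-one) channels of Jose and Vishwanath~\cite{jose}. When the upper triangle, {\em diagonal included}, is that of a rank-one matrix, it shows that $D(\Hm)=1$; see also~\cite{separable} for three users. This conclusion is lost as soon as the diagonal is changed.

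H{\o}st-Madsen and Nosratinia~\cite{hmn} proved $D(\Hm)\le K/2$ for fully connected channels and conjectured that the true value is one. Interference alignment~\cite{cj} led to the opposite picture. The conjecture fails for almost all complex gains~\cite{cjw}, almost every real matrix has $K/2$ DoF~\cite{motahari}, and conditions for reaching $K/2$ are given in~\cite{stotz,gul}. The symmetric channel has been approximated in~\cite{jv,oen}; the constant-gap result of~\cite{oen} excludes an outage set of gains.

Rational gains are exceptional. Etkin and Ordentlich~\cite{eo} showed that a real channel with nonzero rational gains and $K>2$ has fewer than $K/2$ DoF. Wu, Shamai and Verd\'u~\cite{wsv} and Stotz and B\"olcskei~\cite{stotz} obtained sharper estimates for three users from entropic sumset inequalities. Averaging over three-user subnetworks, however, can only give bounds linear in $K$. Exact answers are tied to open problems of additive combinatorics~\cite{stotz}, and the sum-capacity of a rational channel can even be noncomputable~\cite{wydaeghe}. We know of no earlier $o(K)$ bound on the DoF of all fully connected channels over a fixed set of rational gains, or even of the symmetric channel with a fixed cross gain other than $1$.

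{\em We show that such gains change the order of growth in $K$. The method is to run the chain of~\cite{tuninetti} on random subsets of the users, and to compare each actual receiver with several of these chains at once.}

The comparison uses the entropy calculus of sums. We borrow the submodularity inequality of Kaimanovich and Vershik~\cite{kv} and the idea of the entropic Ruzsa triangle inequality~\cite{ruzsa,tao,km}. The balancing behind our $\sqrt K$ bound resembles an estimate for difference sets in~\cite{ghr}. Lemma~\ref{lem:dilate} is a finite-power relative of the inequality for dilates in~\cite{wsv}.

\subsection{Contributions and Paper Organization}
\begin{enumerate}
\item Section~\ref{sec:main} states four outer bounds that hold for all $K\ge2$ and all $P$. Under explicit arithmetic conditions on the gains above the diagonal, they give $O(1)$, $O(\log^2K)$, $O(\sqrt K)$ and $O(K/\log K)$ DoF.
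\item Section~\ref{sec:two} treats channels with one gain above the diagonal and one below. It finds the order of growth of the DoF for every pair of complex gains, up to a factor $\log K$ in one of four regimes. It also determines the finite sets of cross gains over which the DoF of {\em every} large channel are large.
\end{enumerate}
Section~\ref{sec:conc} lists what remains open. The outer bounds are proved in the Appendix.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{th:out}
Let $K\ge2$ and $m\ge1$ be integers. Let $\Hm$ have unit diagonal and arbitrary complex entries below the diagonal, and let $\Ac=\{h_{k,j}:j>k\}$. For every $P>0$,
\begin{subequations}
\begin{align}
C_\Sigma(\Hm,P)&\le m^2\log\big(1+KP/m^2\big)
&&\text{if }\Ac=\{1/m\},\label{eq:a}\\
C_\Sigma(\Hm,P)&\le \big(1+\tfrac12m^2\lceil\log_2K\rceil^2\big)\log(1+2KP)
&&\text{if }\Ac=\{-1/m\},\label{eq:b}\\
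C_\Sigma(\Hm,P)&\le m\sqrt{8K}\,\log(1+3KP)
&&\text{if }\Ac\subseteq\{\pm1/v: v\in[1:m]\},\label{eq:c}\\
C_\Sigma(\Hm,P)&\le 5m^4\frac{K}{\log K}\,\log(1+3m^4KP)
&&\text{if }\Ac\subseteq\{\pm u/v: u,v\in[1:m]\}.\label{eq:d}
\end{align}
\end{subequations}
In each case the right side also bounds $\frac1n\sum_kI(X_k^n;Y_k^n)$, for every $n$ and all independent inputs with $\E\|X_k^n\|^2\le nP$.
\end{theorem}
\begin{IEEEproof}
See the Appendix. For~\eqref{eq:a}, each output is split into $m$ observations, each of which belongs to a degraded chain. For~\eqref{eq:b}, the sign of the desired signal is first reversed at a polylogarithmic cost. For~\eqref{eq:c} and~\eqref{eq:d}, the interference at each receiver is replaced by that of one sparse degraded chain common to all receivers.
\end{IEEEproof}

\medskip
Some comments follow.
\begin{enumerate}
\item For $m=1$, \eqref{eq:a} is a case of the bounds in~\cite{jose,tuninetti}. Time division with power control achieves $\log(1+KP)$. On the channels of~\eqref{eq:a} it is therefore within a factor $m^2$ of the sum-capacity, for all $K$ and $P$.

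\item No rank deficiency is involved. Suppose that all cross gains equal $g\notin\{0,1\}$. The chain bound of~\cite{tuninetti} for $s\ge2$ users then has pre-log $s-1$, so these bounds together still allow $K/2$ DoF.

\item After normalizing the signs of its rows, every matrix with entries $\pm1$ falls under~\eqref{eq:c} and has at most $\sqrt{8K}$ DoF. This includes Hadamard matrices.

\item For fixed $m$, Section~\ref{sec:two} shows that the order in $K$ of the pre-log is attained in~\eqref{eq:a} and, for $m\ge2$, in~\eqref{eq:d}. In~\eqref{eq:b} it is attained up to a factor $\log K$. We do not know whether $\sqrt K$ is the right order in~\eqref{eq:c}.

\item Multiplying rows and columns of $\Hm$ by nonzero constants changes noise variances and powers by fixed factors, and leaves $D(\Hm)$ unchanged. All our DoF statements extend to the matrices so obtained.

\item The proof of~\eqref{eq:c} also applies to the noiseless channel $Y=\Hm X$ over a field of odd prime order $p$. One deletes the Gaussian terms and replaces the right side of~\eqref{eq:gauss} by $n\log p$. Every nonzero element is $\pm1/v$ with $v\le(p-1)/2$. Hence every such channel with nonzero entries has sum-capacity at most $(p-1)\sqrt{2K}\log p$.
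\end{enumerate}

\section{Growth of the degrees of freedom}\label{sec:two}

Subsection~\ref{sec:model} introduces the family to be classified and an inner bound. Subsection~\ref{sec:four} gives the classification, and Subsection~\ref{sec:any} draws consequences for arbitrary matrices.

\subsection{The Two-gain Channel Model}\label{sec:model}

For $a,b\in\CC$ let $\Hm_K(a,b)$ be the channel
\[
Y_k=X_k+a\sum_{j>k}X_j+b\sum_{j<k}X_j+Z_k,
\]
and write $D_K(a,b)$ for its DoF, which are nondecreasing in $K$. The channel is symmetric if $a=b$ and Z-like if $b=0$. Up to scaling of rows and columns, $\Hm_K(1,1)$ is the degraded channel and $\Hm_K(1,0)$ is Example~2 of~\cite{tuninetti}.

For real channels the next lemma follows from~\cite[Prop.~1]{stotz}, which builds on~\cite{wsv}. We give a direct proof for complex channels.

\begin{lemma}\label{lem:in}
Let $U_1,\ldots,U_K$ be independent complex random variables with finite supports. Let $L_k=\sum_jh_{k,j}U_j$, and let $T>0$ satisfy $H(L_k)\le T$ for all $k$. Then
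\[
D(\Hm)\ge\frac1T\sum_{k=1}^KI(U_k;L_k).
\]
\end{lemma}
\begin{IEEEproof}
Choose $\mu,\delta>0$ such that $|U_j|\le\mu$ for all $j$ and distinct values of any one $L_k$ differ by at least $\delta$. Fix $\epsilon>0$ and let $N=\lfloor(\log P)/(T+2\epsilon)\rfloor$. Let $U_j^N,L_k^N$ denote $N$ i.i.d.\ repetitions. Draw $g_1,\ldots,g_N$ independently and uniformly from the unit disc, and use the scalar inputs
\[
X_j=\frac{\sqrt P}{N\mu}\sum_{t=1}^Ng_tU_{j,t},
\qquad\text{so that}\qquad
Y_k=\frac{\sqrt P}{N\mu}\sum_{t=1}^Ng_tL_{k,t}+Z_k .
\]
They satisfy $|X_j|^2\le P$. With probability tending to one as $P\to\infty$, we have $|Z_k|<N$ and $L_k^N$ lies in a fixed typical set of size at most $e^{N(T+\epsilon)}$.

Take two distinct sequences, and condition on all $g_t$ except one at a position where they differ. Their noiseless outputs are within $2N$ of each other with probability at most $4N^4\mu^2/(P\delta^2)$. A union bound over the typical set gives at most $4N^4\mu^2e^{-\epsilon N}/\delta^2$, which tends to zero.

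So for some fixed $g_1,\ldots,g_N$, every receiver $k$ recovers $L_k^N$ with vanishing error probability. Fano's inequality gives $H(L_k^N|Y_k)=o(N)$, and hence
\[
I(X_k;Y_k)\ge I(U_k^N;Y_k)\ge I(U_k^N;L_k^N)-H(L_k^N|Y_k)=NI(U_k;L_k)-o(N).
\]
Random coding with interference treated as noise achieves the rates $I(X_k;Y_k)$. Divide by $\log P$, and let $P\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\subsection{DoF of Two-gain Channels}\label{sec:four}

\begin{theorem}\label{th:four}
Fix $a,b\in\CC$ and consider the equation
\begin{equation}\label{eq:pq}
pa+qb=1 .
\end{equation}
There is a constant $c$, depending only on $(a,b)$, such that the following hold for $K\ge2$.
\begin{enumerate}
\item[(i)] If~\eqref{eq:pq} has a solution $(p,q)\in\NN^2$, then
\[
\min(p+q)\le\lim_{K\to\infty}D_K(a,b)\le\min(p^2+q^2),
\]
where the minima are over such solutions. For each of them and all $P>0$,
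\begin{equation}\label{eq:finite}
C_\Sigma(\Hm_K(a,b),P)\le p^2\log(1+2|a|^2KP)+q^2\log(1+2|b|^2KP).
\end{equation}
\item[(ii)] If it has a solution in $\ZZ^2$ but none in $\NN^2$, then
$\frac17\log K\le D_K(a,b)\le c\log^2K$.
\item[(iii)] If it has a solution in $\QQ^2$ but none in $\ZZ^2$, then
$K/(5\log K)\le D_K(a,b)\le cK/\log K$.
\item[(iv)] If it has no solution in $\QQ^2$, then $K/3\le D_K(a,b)\le K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
{\em Converse.} The upper bound in (iv) is trivial. Otherwise let $(p,q)$ solve~\eqref{eq:pq}. Split $Z_k$ into independent noises $Z_k^+,Z_k^-$ of variance $1/2$. Then $Y_k=Y_k^++Y_k^-$, where
\[
Y_k^+=paX_k+a\sum_{j>k}X_j+Z_k^+,\qquad
Y_k^-=qbX_k+b\sum_{j<k}X_j+Z_k^- .
\]
Over a block of length $n$ these two observations are independent given $X_k^n$, so
\[
I(X_k^n;Y_k^n)\le I(X_k^n;Y_k^{+,n})+I(X_k^n;Y_k^{-,n}).
\]
If $pa=0$ the first term vanishes. If not, the variables $\sqrt2\,Y_k^+$ are the outputs of $\Hm_K(1/p,0)$ for the inputs $\sqrt2\,paX_j$, whose power is $2|pa|^2P$. We bound the sum over $k$ by~\eqref{eq:a} if $p$ is a positive integer, by~\eqref{eq:b} if $p$ is a negative integer, and by~\eqref{eq:d} for any other rational $p$. The second term is treated in the same way, with the users in reverse order. With Fano's inequality this gives~\eqref{eq:finite} and the upper bounds in (i)--(iii).

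{\em Achievability in (iv).} Let the $U_j$ in Lemma~\ref{lem:in} be uniform on $[0:M-1]$. No nonzero integer lies in $\ZZ a+\ZZ b$, so $L_k$ determines $U_k$. Also $L_k$ takes at most $K^2M^3$ values. Hence $D_K\ge K\log M/\log(K^2M^3)$. Let $M\to\infty$.

{\em Achievability in (iii).} Let the $U_j$ be uniform on $\{0,1\}$. Since $1\notin\ZZ a+\ZZ b$, again $L_k$ determines $U_k$, and it takes at most $2K^2$ values. Hence
\[
D_K\ge\frac{K\log2}{\log(2K^2)}\ge\frac{K}{5\log K}.
\]

{\em Achievability in (ii).} Let $U_j\in\{0,1\}$ equal $1$ with probability $\lambda/K$, where $0<\lambda\le1$. The number $N=\sum_jU_j$ of active users has mean $\lambda$, and the geometric law maximizes entropy for a given mean. Given $N$, the variable $L_k$ takes at most $3^N$ values. Thus
\begin{equation}\label{eq:T}
H(L_k)\le T(\lambda)\triangleq(1+\lambda)\log(1+\lambda)-\lambda\log\lambda+\lambda\log3 ,
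\end{equation}
whatever the value of $K$.

Take $\lambda=1$, so that $T(1)=\log12$. Since $1\notin\NN a+\NN b$, the event $\{L_k=1\}$ forces $U_k=1$. On this event the posterior law of $U_k$ has relative entropy $\log K$ from its prior. The event has probability at least $\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$. Therefore $I(U_k;L_k)\ge(\log K)/(eK)$, and
\[
D_K\ge\frac{\log K}{e\log12}\ge\frac{\log K}{7}.
\]

{\em Achievability in (i).} Let $r=\min(p+q)\ge1$. Use the same inputs with $\lambda\le1/2$ and $K\ge\lambda^{1-r}$. For any event $E$ determined by $L_k$, data processing for relative entropy gives
\begin{equation}\label{eq:event}
I(U_k;L_k)\ge\frac\lambda K\Big(\Pr[E\,|\,U_k=1]\log\frac1{\Pr[E]}-\log2\Big).
\end{equation}
Take $E=\{L_k=1\}$. If $U_k=1$, it occurs whenever no other user is active, so $\Pr[E\,|\,U_k=1]\ge1-\lambda$. If $U_k=0$, it requires at least $r$ active users, which has probability at most $\lambda^r$. Hence $\Pr[E]\le\lambda^r+\lambda/K\le2\lambda^r$, and
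\[
\lim_{K\to\infty}D_K\ge\frac{\lambda}{T(\lambda)}\Big((1-\lambda)\log\frac1{2\lambda^r}-\log2\Big).
\]
By~\eqref{eq:T}, $T(\lambda)=\lambda\log(1/\lambda)+O(\lambda)$. So the right side tends to $r$ as $\lambda\to0$.
\end{IEEEproof}

\smallskip
The inputs in (iii) and (iv) are of the familiar signal-level alignment kind~\cite{cjs,eo,motahari,wsv}. Those in (ii) exploit the fact that interference counts are nonnegative. They are an entropic analogue of the simplex, which has many more differences than sums~\cite{hry}.

\smallskip
{\bf Example~1.} For the symmetric channel ($a=b=g$) and for the Z-like channel ($a=g$, $b=0$), the four regimes read as follows.
\begin{center}
\begin{tabular}{l|l|c}
cross gain $g$ & order of the DoF in $K$ & instance\\\hline
$1/m$, with $m$ a positive integer & bounded & $1/2$\\
$-1/m$, with $m$ a positive integer & between $\log K$ and $\log^2K$ & $-1/2$\\
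any other nonzero rational & $K/\log K$ & $2$\\
zero or not rational & $K$ & $\sqrt2$
\end{tabular}
\end{center}

\smallskip
{\bf Example~2.} If $a+b=1$ and $a\notin\{0,1\}$, the two minima in (i) coincide and
\[
\lim_{K\to\infty}D_K(a,1-a)=2 .
\]
This covers the symmetric channel with $g=1/2$, for which
\[
\log(1+KP)\le C_\Sigma\le2\log(1+KP/2).
\]
It also covers transcendental $a$, and the channel $\Hm_K(3,-2)$, in which every cross link is stronger than the direct links.

\smallskip
{\bf Example~3.} The factor $m^2$ in~\eqref{eq:a} is needed, up to a logarithm. Let $a=1/m$, $b\in\{0,a\}$ and $K\ge m^2$. Let $U_j\in\{0,1\}$ equal $1$ with probability $\lambda/K$, where $\lambda=m^2/100$. Then $mL_k=mU_k+B_k$, where $B_k$ is binomial with mean and variance at most $\lambda$.

By Chebyshev's inequality, the event $E=\{mL_k\ge\E B_k+m/2\}$ has $\Pr[E\,|\,U_k=1]\ge0.96$ and $\Pr[E]\le0.05$. So~\eqref{eq:event} gives $I(U_k;L_k)\ge2\lambda/K$. Since $H(L_k)\le\log2+H(B_k)\le\log(2e(1+\lambda))$, we obtain
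\[
\frac{m^2}{50\log\big(2e(1+m^2)\big)}\le D_K(1/m,b)\le m^2 .
\]

\smallskip
At finite power, the effect in (i) is not confined to exact solutions of~\eqref{eq:pq}. For any $(p,q)\in\NN^2$ let $\eta=1-pa-qb$. In the converse, split the noise into three equal parts and use $\eta X_k$ plus the third part as a third observation. This gives, for all $a,b\in\CC$,
\[
C_\Sigma(\Hm_K(a,b),P)\le p^2\log(1+3|a|^2KP)+q^2\log(1+3|b|^2KP)+K\log(1+3|\eta|^2P).
\]

\subsection{DoF of Arbitrary Channels over a Finite Set of Gains}\label{sec:any}

Fix a finite nonempty set $\Ac\subset\CC$. Let $D_K^{\min}(\Ac)$ and $D_K^{\max}(\Ac)$ be the least and the greatest DoF of a $K$-IFC with unit direct gains and all cross gains in $\Ac$.

\begin{corollary}\label{cor:any}
If $pa+qb=1$ for some $a,b\in\Ac$ and $p,q\in\NN$, then $D_K^{\min}(\Ac)$ is bounded in $K$. Otherwise it tends to infinity. Moreover,
\[
D_K^{\max}(\Ac)=
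\begin{cases}
O(\sqrt K)&\text{if every element of $\Ac$ is the reciprocal of an integer},\\
\Theta(K/\log K)&\text{for every other }\Ac\subset\QQ\setminus\{0\},\\
\Theta(K)&\text{if }\Ac\not\subset\QQ\setminus\{0\},
\end{cases}
\]
with constants that depend only on $\Ac$.
\end{corollary}
\begin{IEEEproof}
If such $a,b,p,q$ exist, apply Th.\ref{th:four}(i) to $\Hm_K(a,b)$. Suppose they do not. Given $\Hm$, color each pair $i<j$ by $(h_{i,j},h_{j,i})\in\Ac^2$. By Ramsey's theorem, for each $s\ge2$ there are $s$ users all of whose pairs have the same color, provided $K$ exceeds a number depending only on $s$ and $|\Ac|$. These users form a channel $\Hm_s(a,b)$ with $a,b\in\Ac$. Its DoF tend to infinity with $s$, by Th.\ref{th:four}(ii)--(iv).

For $D_K^{\max}$, the upper bounds are~\eqref{eq:c}, \eqref{eq:d} and $D\le K$. The lower bounds come from the symmetric channels of Example~1.
\end{IEEEproof}

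\section{Conclusions}\label{sec:conc}

Fully connected channels over a fixed finite set of rational gains cannot give each user a constant share of a degree of freedom. For channels with one gain on each side of the diagonal, a single linear equation separates four growth regimes. The bounded regime extends well beyond degraded channels.

Three gaps remain. The order in Th.\ref{th:four}(ii) is known only to lie between $\log K$ and $\log^2K$. For arbitrary $\pm1$ matrices, the largest DoF lie between the orders $\log K$ and $\sqrt K$. Finally, our inner bounds based on Lemma~\ref{lem:in} concern only the DoF, whereas the outer bounds hold at every power.

\appendix

{\bf Preliminaries.}
Fix $n$ and drop it from the notation. All random vectors below lie in $\CC^n$ and have finite second moments. Each occurrence of $G_\sigma$ is a fresh white Gaussian vector with variance $\sigma$ per coordinate, and a prime denotes a fresh independent copy. For a set $\Sc$ of indices we write $X(\Sc)=\sum_{j\in\Sc}X_j$ and $\Sc_{>k}=\{j\in\Sc:j>k\}$. For independent $W$ and $A$ let
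\[
J(W,A)\triangleq I(W;W+A).
\]

The following rules hold when the vectors named in each line are mutually independent:
\begin{align}
J(cW,cA)&=J(W,A),\qquad c\in\CC\setminus\{0\},\label{eq:scale}\\
J(W,A+B)&\le J(W,A),\label{eq:mono}\\
J(W_1+\cdots+W_t,G_\sigma)&\le n\log(1+tP/\sigma)\quad\text{if all }\E\|W_i\|^2\le nP,\label{eq:gauss}\\
J(W+V,A)&=J(W,A+V)+J(V,A),\label{eq:chain}\\
J(W+V,A)&\le J(W,A)+J(V,A),\label{eq:sub}\\
J(W,A)&\le J(W,A+V)+J(V,A),\label{eq:add}\\
J(tW,A_1+\cdots+A_t)&\le\textstyle\sum_{i=1}^tJ(W,A_i),\label{eq:split}\\
J(W,A+B)&\le J(W,A+V)+J(\pm V,B)\quad\text{for either sign}.\label{eq:repl}
\end{align}
Rules~\eqref{eq:scale} and~\eqref{eq:mono} are data processing. Rule~\eqref{eq:gauss} is the Gaussian maximum entropy bound, applied after centering. In particular $J(W,A)$ is finite whenever $A$ has an independent Gaussian summand, which is the case in every use below.

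Rule~\eqref{eq:chain} is the chain rule for $I(W,V;W+V+A)$, and with~\eqref{eq:mono} it gives~\eqref{eq:sub}. With $W$ and $V$ exchanged it shows that $J(W,A)\le J(W+V,A)$, which gives~\eqref{eq:add}. For~\eqref{eq:split}, note that $tW+\sum_iA_i$ is the sum of the observations $W+A_i$, which are independent given $W$.

Rule~\eqref{eq:repl} with the plus sign follows from~\eqref{eq:add} and~\eqref{eq:mono}. For the minus sign, $W+A+B$ is the sum of $O_1=W+A+V$ and $O_2=B-V$, so
\[
J(W,A+B)\le I(W;O_1)+I(W;O_2|O_1)\le I(W;O_1)+I(W,A,V;O_2)=J(W,A+V)+J(-V,B).
\]

By Fano's inequality it suffices to prove the last sentence of Th.\ref{th:out}. Let $I_k=I(X_k;Y_k)$. Rule~\eqref{eq:mono} removes the entries below the diagonal:
\begin{equation}\label{eq:start}
I_k\le J\Big(X_k,\ G_1+\sum_{j>k}h_{k,j}X_j\Big).
\end{equation}

A {\em $\theta$-sample} is a random set containing each index independently with probability $\theta$. In what follows, $J$ is always evaluated for a fixed realization of the random sets, and $\E$ averages over those sets.

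\begin{lemma}[Sampled chain]\label{lem:chain}
Let $U_1,\ldots,U_K$ be independent with $\E\|U_k\|^2\le nP$. Let $\Sc$ be a $\theta$-sample of $[1:K]$, $0<\theta\le1$, and let $m_k\in[0:m]$ be integers. Then
\[
\sum_{k=1}^K\E\,J\big(m_kU_k,\ G_\sigma+U(\Sc_{>k})\big)\le\frac{m^2n}{\theta}\log\Big(1+\frac{\theta KP}{\sigma}\Big).
\]
\end{lemma}
\begin{IEEEproof}
For a fixed $\Sc$, rules~\eqref{eq:chain} and~\eqref{eq:gauss} give the degraded chain bound
\[
\sum_{k\in\Sc}J\big(U_k,G_\sigma+U(\Sc_{>k})\big)=J\big(U(\Sc),G_\sigma\big)\le n\log(1+|\Sc|P/\sigma).
\]
The event $\{k\in\Sc\}$ is independent of $\Sc_{>k}$. Averaging and applying Jensen's inequality proves the case $m=1$.

In general, give each index an independent uniform color from $[1:m]$. The set $\Sc^i$ of elements of $\Sc$ with color $i$ is a $(\theta/m)$-sample. Split $G_\sigma$ into $m$ equal parts. Discard the colors above $m_k$, with their noise parts, by~\eqref{eq:mono}, and apply~\eqref{eq:split}. This gives
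\[
J\big(m_kU_k,G_\sigma+U(\Sc_{>k})\big)\le\sum_{i=1}^mJ\big(U_k,G_{\sigma/m}+U(\Sc^i_{>k})\big).
\]
Now apply the case $m=1$ to each color, with parameters $\theta/m$ and $\sigma/m$.
\end{IEEEproof}

\medskip
{\bf Proof of~\eqref{eq:a}.}
Apply Lemma~\ref{lem:chain} to~\eqref{eq:start} with $U_k=X_k/m$, $m_k=m$, $\theta=\sigma=1$, and with $P/m^2$ in place of $P$.

\medskip
{\bf Proof of~\eqref{eq:b}.}
Write $W^{(s)}$ for the sum of $s$ independent copies of $W$.

\begin{lemma}[Sign reversal]\label{lem:sign}
Let $W,A_1,\ldots,A_\ell$ be independent. Then
\[
J(W,G_\sigma+A_1+\cdots+A_\ell)\le\frac12\sum_{i=1}^\ell J(-W,A_i)+2^{-\ell}J\big(W^{(2^\ell)},G_\sigma\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $V,A,B$ be independent, where $A$ has an independent Gaussian summand. Then
\begin{align*}
2J(V,A+B)&\stackrel{\rm(a)}{\le}J(V,A+V')+J(-V,B)+J(V',A)\\
&\stackrel{\rm(b)}{=}J(V+V',A)+J(-V,B).
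\end{align*}
In (a), one copy of $J(V,A+B)$ is bounded by~\eqref{eq:repl} with the minus sign and the other by~\eqref{eq:mono}. Step (b) is~\eqref{eq:chain}.

Put $f_i=2^{-i}J(W^{(2^i)},G_\sigma+A_1+\cdots+A_{\ell-i})$ for $i\in[0:\ell]$. For $i<\ell$, take $V=W^{(2^i)}$, $A=G_\sigma+A_1+\cdots+A_{\ell-i-1}$ and $B=A_{\ell-i}$ above. By~\eqref{eq:sub}, $J(-V,B)\le2^iJ(-W,B)$. Hence $f_i\le f_{i+1}+\frac12J(-W,A_{\ell-i})$. Summing over $i$ proves the lemma.
\end{IEEEproof}

Let $\ell=\lceil\log_2K\rceil$ and $U_j=-X_j/m$, so that $-X_k=mU_k$. Color $[1:K]$ independently and uniformly with $\ell$ colors, with classes $\Sc^1,\ldots,\Sc^\ell$. Apply Lemma~\ref{lem:sign} to~\eqref{eq:start} with $\sigma=1/2$ and $A_i=G_{1/(2\ell)}+U(\Sc^i_{>k})$. By~\eqref{eq:gauss},
\[
I_k\le\frac12\sum_{i=1}^\ell J\big(mU_k,G_{1/(2\ell)}+U(\Sc^i_{>k})\big)+2^{-\ell}n\log(1+2^{\ell+1}P).
\]
The function $x\mapsto x^{-1}\log(1+2xP)$ is decreasing and $2^\ell\ge K$, so the last term is at most $(n/K)\log(1+2KP)$. Sum over $k$ and average over the coloring. By Lemma~\ref{lem:chain} with $\theta=1/\ell$, each of the $\ell$ colors contributes at most $\frac12m^2\ell\,n\log(1+2KP)$. This proves~\eqref{eq:b}.

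\medskip
{\bf Proof of~\eqref{eq:c}.}
Let $\Lambda=n\log(1+3KP)$ and let $\Sc$ be a $\theta$-sample of $[1:K]$. Fix $k$. Let $\Tc^+$ and $\Tc^-$ be the sets of indices $j>k$ with $h_{k,j}>0$ and $h_{k,j}<0$, and define
\[
B^\pm=G_{1/3}+\sum_{j\in\Tc^\pm}h_{k,j}X_j,\qquad V^\pm=X'(\Sc\cap\Tc^\pm).
\]
The second argument in~\eqref{eq:start} has the law of $G_{1/3}+B^++B^-$. Use~\eqref{eq:repl} to replace $B^+$ by $V^+$, with the plus sign, and then $B^-$ by $V^-$, with the minus sign:
\begin{equation}\label{eq:cstep}
I_k\le J\big(X_k,G_{1/3}+X(\Sc_{>k})\big)+J(V^+,B^+)+J(-V^-,B^-).
\end{equation}

For $j\in\Tc^\pm$ put $U_j=h_{k,j}X_j$ and $m_j=1/|h_{k,j}|\in[1:m]$, so that $\pm X_j=m_jU_j$. For each sign,
\begin{align*}
\E\,J(\pm V^\pm,B^\pm)
&\stackrel{\rm(a)}{\le}\theta\sum_{j\in\Tc^\pm}J(\pm X_j',B^\pm)\\
&\stackrel{\rm(b)}{\le}\theta\sum_{j\in\Tc^\pm}J\big(m_jU_j,G_{1/3}+U(\Tc^\pm_{>j})\big)\\
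&\stackrel{\rm(c)}{\le}\theta m^2\Lambda .
\end{align*}
Step (a) is~\eqref{eq:sub}. Step (b) uses~\eqref{eq:mono} to drop from $B^\pm$ the users with index at most $j$, after which $X_j'$ may be written as $X_j$. Step (c) is Lemma~\ref{lem:chain} for the users in $\Tc^\pm$ with sampling probability one; the power condition holds because $|h_{k,j}|\le1$.

Sum~\eqref{eq:cstep} over $k$, average over $\Sc$, and apply Lemma~\ref{lem:chain} to the first terms:
\[
\sum_kI_k\le\Big(\frac1\theta+2Km^2\theta\Big)\Lambda .
\]
The choice $\theta=1/(m\sqrt{2K})$ proves~\eqref{eq:c}.

\medskip
{\bf Proof of~\eqref{eq:d}.}
Define the doubling of $V$ at noise level $\sigma$ by
\[
\kappa_\sigma(V)\triangleq J(V',V+G_\sigma).
\]
It is nonincreasing in $\sigma$, and $\kappa_\sigma(uV)=\kappa_{\sigma/u^2}(V)$ for $u>0$.

\begin{lemma}[Rational dilates]\label{lem:dilate}
For $u,v\in[1:m]$,
\[
J\Big(V',\frac uvV+G_\sigma\Big)\le2m^2\kappa_{\sigma/m^2}(V).
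\]
\end{lemma}
\begin{IEEEproof}
Let $W,N$ be independent and let $t\ge1$ be an integer. Add $t-1$ independent copies of $N$ to the noise by~\eqref{eq:add}, bound the cost by~\eqref{eq:sub}, and apply~\eqref{eq:split}:
\begin{equation}\label{eq:mult}
J(tW,N+G_s)\le tJ(W,N+G_{s/t})+(t-1)\kappa_s(N).
\end{equation}
Expanding $J(V'+uV,G_s)$ by~\eqref{eq:chain} in both orders gives
\[
J(V',uV+G_s)+J(uV,G_s)=J(uV,V'+G_s)+J(V',G_s).
\]
Here $J(uV,G_s)=J(V,G_{s/u^2})\ge J(V',G_s)$. Therefore, by~\eqref{eq:mult},
\begin{equation}\label{eq:div}
J(V',uV+G_s)\le J(uV,V'+G_s)\le(2u-1)\kappa_{s/u}(V).
\end{equation}
Finally, \eqref{eq:scale}, \eqref{eq:mult} and~\eqref{eq:div} give
\begin{align*}
J\Big(V',\frac uvV+G_\sigma\Big)&=J(vV',uV+G_{v^2\sigma})\\
&\le vJ(V',uV+G_{v\sigma})+(v-1)\kappa_{v^2\sigma}(uV)\\
&\le v(2u-1)\kappa_{v\sigma/u}(V)+(v-1)\kappa_{v^2\sigma/u^2}(V)\\
&\le2uv\,\kappa_{\sigma/m^2}(V),
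\end{align*}
and $uv\le m^2$.
\end{IEEEproof}

We have $|\Ac|\le2m^2$. Put $\sigma=1/(|\Ac|+1)$, $s=\sigma/m^2\ge1/(3m^4)$ and $\Lambda=n\log(1+3m^4KP)$. Let $\Sc$ be a $\theta$-sample of $[1:K]$. For each $k$ and each $\alpha\in\Ac$ define
\[
\Tc_{k,\alpha}=\{j>k:h_{k,j}=\alpha\},\qquad V_{k,\alpha}=X(\Sc\cap\Tc_{k,\alpha}).
\]
Then
\begin{align}
I_k&\stackrel{\rm(a)}{\le}J\Big(X_k,\ G_\sigma+\sum_{\alpha\in\Ac}(\alpha V_{k,\alpha}+G_\sigma)\Big)\nonumber\\
&\stackrel{\rm(b)}{\le}J\Big(X_k,\ G_\sigma+\sum_{\alpha\in\Ac}V'_{k,\alpha}\Big)
+\sum_{\alpha\in\Ac}J\big(V'_{k,\alpha},\,|\alpha|V_{k,\alpha}+G_\sigma\big)\nonumber\\
&\stackrel{\rm(c)}{\le}J\big(X_k,G_\sigma+X(\Sc_{>k})\big)+2m^2\sum_{\alpha\in\Ac}\kappa_s(V_{k,\alpha}).\label{eq:dstep}
\end{align}
Step (a) drops the users outside $\Sc$ from~\eqref{eq:start} and splits the noise. Step (b) applies~\eqref{eq:repl} once for each $\alpha$, with the sign of $\alpha$; for $\alpha<0$ both arguments of the cost are then negated by~\eqref{eq:scale}. Step (c) is Lemma~\ref{lem:dilate}.

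It remains to show that the doubling is small on average over $\theta$. Fix $k$ and $\alpha$, write $\Tc=\Tc_{k,\alpha}$, and let
\[
\phi_{k,\alpha}(\theta)=\E\,J\big(X(\Sc\cap\Tc),G_s\big).
\]
This is a polynomial in $\theta$. By~\eqref{eq:gauss}, it takes values in $[0,\Lambda]$ for $\theta\in[0,1]$. Differentiating with respect to the inclusion probability of each index in turn, and using~\eqref{eq:chain}, gives
\[
\frac{d\phi_{k,\alpha}}{d\theta}=\sum_{j\in\Tc}\E\,J\big(X_j,\ G_s+X((\Sc\cap\Tc)\setminus\{j\})\big).
\]
On the other hand, \eqref{eq:sub} and~\eqref{eq:mono} give, for each fixed $\Sc$,
\[
\kappa_s(V_{k,\alpha})\le\sum_{j\in\Sc\cap\Tc}J(X_j',G_s+V_{k,\alpha})
\le\sum_{j\in\Sc\cap\Tc}J\big(X_j,\ G_s+X((\Sc\cap\Tc)\setminus\{j\})\big).
\]
The event $\{j\in\Sc\}$ is independent of $\Sc\setminus\{j\}$, so $\E\,\kappa_s(V_{k,\alpha})\le\theta\,d\phi_{k,\alpha}/d\theta$.

Sum~\eqref{eq:dstep} over $k$, average over $\Sc$, and apply Lemma~\ref{lem:chain} to the first terms. For every $\theta\in(0,1]$,
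\[
\sum_kI_k\le\frac\Lambda\theta+2m^2\theta\sum_{k,\alpha}\frac{d\phi_{k,\alpha}}{d\theta}.
\]
The left side does not depend on $\theta$. Integrating against $d\theta/\theta$ over $[1/K,1]$ yields
\[
(\log K)\sum_kI_k\le K\Lambda+2m^2|\Ac|K\Lambda\le5m^4K\Lambda ,
\]
which is~\eqref{eq:d}.

\end{document}
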